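# iVoter: Optimal Generalization of Label Flipping for Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Label flipping repairs a training set so that similar examples rarely have different labels. Its purpose is a model that is fair and accurate on unseen data, and the evidence for this has been experimental. We prove that *every* repair can be turned into such a model, with no hypothesis class and no assumption on the dimension.

Suppose that each individual has $\Delta$ similar training examples in expectation, and that a repair flips a fraction $f$ of the labels and leaves a fraction $\varphi$ of the similar pairs in violation. Given a second sample of the same size, our polynomial-time algorithm iVoter builds a model with test violation rate at most $\varphi+O(\Delta^{-1/2})$ and test error at most $f+\varphi+O(\Delta^{-1/2})$. Combined with the linear program of iFlipper, it meets any fixed budget $\varphi$ in expectation, and its error is within $\varphi+O(\Delta^{-1/2})$ of the best of all models that meet the budget. We prove that no learner can improve either term. The guarantees extend to irregular similarity graphs, nearest-neighbor graphs in any separable metric space, multi-class labels, regression, and group fairness.

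## 1 Introduction

Learned models help decide who receives a loan or a job, and they inherit the bias in their training labels. Individual fairness [8] asks that similar people receive similar outcomes. Zhang et al. [20] pursue this goal by repairing the data. Their system iFlipper joins similar training examples by edges. It then tries to flip as few labels as possible until the *total error*, the weight of the edges whose ends disagree, is within a budget. Its guarantees concern the training set, while the benefit to unseen individuals is shown by experiments.

Can this benefit be proved? The usual generalization bounds for individual fairness [17, 19] restrict the model to a class of bounded complexity. Label flipping has no such class, since it searches all $2^n$ labelings after seeing the graph. Two things can therefore go wrong. The repair can overfit fairness, by cutting the graph where edges happen to be missing. It can also overfit accuracy, because it reads each example's original label, which a model cannot do at test time.

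The second problem has a price. Take groups of mutually similar people who make up a fraction $2\varphi$ of the population and whose labels look like coin tosses. Give everyone else label 0. Only a fraction $\varphi$ of the similar pairs disagree, so essentially no flips are needed to meet the budget $\varphi$. Yet every learned model errs on a fraction $\varphi$ of new individuals.

Our main result is that nothing worse can happen. Up to terms that vanish as the number of similar examples grows, any repair yields a model with

$$\text{test violation rate}\le\text{training violation rate},$$
$$\text{test error}\le\text{flip rate}+\text{training violation rate}.$$

Our algorithm, iVoter, replaces the training examples one at a time by fresh ones, and labels each newcomer by a randomized vote of the current examples. The key idea is a vote that ignores the newcomer's original label, yet does as well as a repair that reads it, apart from a charge for the randomness of the vote. Fairness itself pays this charge, because a model that often randomizes must often give similar people different outcomes.

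We proceed as follows.

- We formulate the generalization problem and state our guarantees (Section 2).
- We present and analyze iVoter (Section 3).
- We show that label flipping followed by iVoter is minimax optimal, and treat nearest-neighbor graphs and other tasks (Section 4).

## 2 Problem Definition

### 2.1 Preliminaries

An example $Z=(X,Y)$ is drawn from an arbitrary distribution $P$. The features $X$ are available at test time. The part $Y$, which holds the original label and possibly sensitive attributes, is not. The training set $Z_1,\dots,Z_n$ is i.i.d., with $n\ge3$. We can evaluate a symmetric similarity $W(x,x')\in[0,1]$. All functions are measurable, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

Labels come from a set $L$ of size $K\ge2$ with a metric $\rho\le1$. For distributions $p,q$ on $L$, write $\rho(p,q)=\sum_{a,b}p_aq_b\rho(a,b)$. We assume that $\rho$ has negative type:

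$$\rho(p,p)+\rho(q,q)\le2\rho(p,q).\tag{1}$$

It follows that $\rho(p,p)$ is concave in $p$. In classification, $\rho(a,b)=\mathbf 1[a\ne b]$ and $\rho(p,q)=1-\langle p,q\rangle$, so (1) holds.

A *repair* $y\in L^n$ is any function of the training set, possibly randomized. A *model* $h$ maps features to distributions on $L$. It predicts by sampling from $h(x)$, independently for each individual.

**Definition 1 (Total Error).** For a repair $y$ and a model $h$, with $X,X'$ independent,

$$M(y)=\sum_{i\ne j}W(X_i,X_j)\rho(y_i,y_j),\qquad M(h)=n(n-1)\,\mathbb E\big[W(X,X')\rho(h(X),h(X'))\big].$$

Thus $M(y)$ is the quantity that iFlipper limits, and $M(h)$ is its expectation for the predictions of $h$ on $n$ test examples.

**Definition 2 (Degree and Isolation).** The degree of $x$ is $D(x)=(n-1)\,\mathbb E\,W(x,X)$, and $\bar D=\mathbb E D(X)$. The isolation at level $\Delta$ is $\iota(\Delta)=\mathbb E\,(1-D(X)/\Delta)_+$.

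The isolation is zero if all degrees are at least $\Delta$. The violation rate is $M/(n\bar D)$, and $1-M(h)/(n\bar D)$ is the population version of the consistency score used in [20].

**Definition 3 (Cost).** A cost is a function $c(z,b)\in[0,1]$ with $|c(z,a)-c(z,b)|\le\rho(a,b)$. We write

$$c(y)=\frac1n\sum_ic(Z_i,y_i),\qquad c(h)=\mathbb E\sum_bh(X)_b\,c(Z,b).$$

A cost is *visible* if it depends on $z$ only through $x$, and *hidden* otherwise.

The main example is the hidden cost that compares $b$ with the original label. In classification, $c(y)$ is then the flip rate and $c(h)$ is the test error $\operatorname{err}(h)$.

### 2.2 Label Flipping Generalization Problem

We are given a training set, a repair $y$, costs $c_1,\dots,c_R$, and a level $\Delta\in[1,n]$. We also have an i.i.d. validation set $Z'_1,\dots,Z'_n$ that is independent of the training set and the repair. The goal is a model whose total error and costs are close to those of $y$.

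Let $\chi_r=1$ if $c_r$ is hidden and $\chi_r=0$ otherwise. Put $Q=K+R+1$ and

$$\beta_r=c_r(y)+\chi_r\Big(\frac{M(y)}{n\Delta}+\iota(\Delta)\Big).$$

iVoter has a parameter $\gamma\in(0,1/8]$. The next two theorems hold for every $P$, every $W$ and every repair. Expectations are over both samples and all random choices.

**Theorem 1.** *Let $\zeta=C\sqrt K\log Q\,\big(1/\gamma+\gamma(\bar D+\Delta)\big)$. The output $h$ of iVoter satisfies*

$$\mathbb E\,(M(h)-M(y))_+\le n\zeta,\qquad\mathbb E\max_r\,(c_r(h)-\beta_r)_+\le\zeta/\Delta.$$

If all degrees equal $\Delta$, the choice $\gamma=1/(8\sqrt\Delta)$ gives the bounds in the abstract. The second theorem removes the dependence on $\bar D$, and gives faster rates when few violations remain.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $\gamma=\varepsilon/(100\log n)$, $m=\mathbb EM(y)$, and $\zeta'=\varepsilon m/n+C\log^4n\,\log^2Q/\varepsilon$. Then*

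$$\mathbb E\,(M(h)-M(y))_+\le n\zeta',\qquad\mathbb E\max_r\,(c_r(h)-(1+\varepsilon)\beta_r)_+\le3\zeta'/\Delta.$$

With a suitable $\varepsilon$, a training budget $m$ thus becomes a test budget $m+\tilde O(\sqrt{nm}+n)$ under any similarity. Both theorems are proved in Section 3.4.

### 2.3 Baseline Approaches

**Fitting a Fixed Class.** Uniform convergence transfers a model's training scores to the test set. It transfers the scores of the repair only if the class fits the repair, and it is vacuous for a class that fits every labeling.

**Copying a Neighbor.** We could give each new individual the label of a random similar training example. Two similar test points then receive labels from the ends of a three-edge path, so the natural analysis loses a factor of 3 in total error (compare [2]). Such a factor matters. If two large groups with opposite labels are weakly linked, allowing only a third of the budget needed to separate them can raise the best error from zero to a constant.

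## 3 iVoter

We first design the vote (Section 3.1) and use it to move the repair to the validation set (Section 3.2). We then pass to the population (Section 3.3) and combine the steps (Section 3.4).

### 3.1 Voting Without the Original Label

Suppose that giving a newcomer the label $b$ incurs a known penalty $\alpha_b$ and an unknown penalty $c_b$. For $\alpha\in\mathbb R^L$ and $\kappa\ge0$, define

$$\operatorname{Vote}(\alpha,\kappa)=\arg\min_p\Big[\langle p,\alpha\rangle-\frac\kappa2\rho(p,p)\Big],$$

where $p$ ranges over distributions on $L$. This is a convex quadratic program, and we take its minimizer of least Euclidean norm. For binary classification and $\kappa>0$, the probability of label 1 is $\frac12+\frac{\alpha_0-\alpha_1}{2\kappa}$, clipped to $[0,1]$.

**Lemma 3.** *Let $p=\operatorname{Vote}(\alpha,\kappa)$. For every $c\in\mathbb R^L$ with $|c_a-c_b|\le\kappa\rho(a,b)$ for all $a,b$,*

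$$\langle p,\alpha+c\rangle\le\min_b\,(\alpha_b+c_b)+\kappa\rho(p,p).$$

*Proof.* Fix $b$. The derivative of the objective at $p$, in the direction of the point mass at $b$, is nonnegative. Hence

$$\langle p,\alpha\rangle\le\alpha_b-\kappa\rho(p,b)+\kappa\rho(p,p).$$

The assumption on $c$ gives $\langle p,c\rangle\le c_b+\kappa\rho(p,b)$. Add the two inequalities. ∎

One vote therefore competes with the best informed choice for all values of $Y$ at once. The charge is the impurity $\rho(p,p)$. Let $G(h)=\mathbb E\,\rho(h(X),h(X))$ be the average impurity of a model.

**Lemma 4.** *Every model satisfies $G(h)\le M(h)/(n\Delta)+\iota(\Delta)$.*

*Proof.* By (1) and the symmetry of $W$, we have $M(h)\ge n\,\mathbb E[D(X)\rho(h(X),h(X))]$. Now use $1\le D/\Delta+(1-D/\Delta)_+$ and $\rho\le1$. ∎

### 3.2 Replacing the Training Set

iVoter keeps a pool of $n$ labeled examples. Before step $t$, the pool consists of $(X'_s,y'_s)$ for $s<t$ and $(X_j,y_j)$ for $j\ge t$. Giving $x$ the label $b$ would create the violation

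$$a_t(x,b)=\sum_{s<t}W(x,X'_s)\rho(b,y'_s)+\sum_{j\ge t}W(x,X_j)\rho(b,y_j).$$

A score $S_0$ tracks the total error, and a score $S_r$ tracks the cost $c_r$. Objectives that fall behind receive more weight.

**Algorithm 1 (iVoter).** Permute the pairs $(Z_i,y_i)$ uniformly at random. Set $\eta=\gamma\Delta/(2n)$ and $S_0=\dots=S_R=0$. For $t=1,\dots,n$:

1. Set $w_r=e^{\eta S_r}/(1+\sum_{l=0}^Re^{\eta S_l})$ for $0\le r\le R$, and $\kappa=\sum_{r\ge1}\chi_rw_r$.
2. Define the model
$$h_t(x)=\operatorname{Vote}\Big(\frac{w_0}\Delta a_t(x,\cdot)+\sum_{r\text{ visible}}w_rc_r(x,\cdot),\ \kappa\Big).$$
3. Draw $y'_t\sim h_t(X'_t)$, and let $g_t=\rho(h_t(X'_t),h_t(X'_t))$.
4. Set $u_0=a_t(X'_t,y'_t)/\Delta$ and $v_0=a_t(X_t,y_t)/\Delta$. For $r\ge1$, set $u_r=c_r(Z'_t,y'_t)$ and $v_r=c_r(Z_t,y_t)+\chi_rg_t$.
5. Add $u_r-(1+8\gamma)v_r$ to $S_r$ for $0\le r\le R$.

Return $h=\frac1n\sum_th_t$.

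With the weights of step $t$, the penalty of the best informed choice is

$$F_t(z)=\min_b\Big[w_0a_t(x,b)+\Delta\sum_{r\ge1}w_rc_r(z,b)\Big].$$

Although $F_t$ depends on the whole training set, it is hardly larger on a newcomer than on the departing example. Let $\delta_t=\big(\mathbb EF_t(Z'_t)-(1+\gamma)\mathbb EF_t(Z_t)\big)_+$.

**Lemma 5.** *We have*

$$\sum_t\delta_t\le Cn\min\Big\{\sqrt{K(\bar D+\Delta)\log Q},\ \ \log^3n\,\log^2Q/\gamma\Big\}.$$

The proof is in Appendix A. Together with Lemma 3, this keeps all scores small. Let $\Psi_t$ be the value of $\Delta\max(0,S_0,\dots,S_R)$ after $t$ steps, and put

$$A=\frac{2n\log Q}\gamma+2\sum_t\delta_t.$$

**Lemma 6.** *For $0\le t\le n$, we have $\mathbb E\Psi_t\le A$.*

*Proof.* At step $t$, apply Lemma 3 with $c=\sum_{r\text{ hidden}}w_rc_r(Z'_t,\cdot)$. This gives

$$\mathbb E\langle w,u\rangle\le\mathbb E\big[F_t(Z'_t)/\Delta+\kappa g_t\big].$$

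Taking $b=y_t$ in the definition of $F_t$ gives $\langle w,v\rangle\ge F_t(Z_t)/\Delta+\kappa g_t$. Therefore

$$\mathbb E\big[\langle w,u\rangle-(1+\gamma)\langle w,v\rangle\big]\le\delta_t/\Delta.\tag{2}$$

Let $\Phi=\eta^{-1}\log(1+\sum_re^{\eta S_r})$ and $d_r=u_r-(1+8\gamma)v_r$. All $u_r$ and $v_r$ lie in $[0,2n/\Delta]$, so $\eta d_r\le1$ and $\eta d_r^2\le\gamma(u_r+4v_r)$. Since $e^x\le1+x+x^2$ for $x\le1$, the step increases $\Phi$ by at most

$$\sum_rw_r(d_r+\eta d_r^2)\le(1+\gamma)\langle w,u\rangle-(1+4\gamma)\langle w,v\rangle.$$

By (2) and $(1+\gamma)^2\le1+4\gamma$, the expected increase is at most $2\delta_t/\Delta$. Initially $\Phi\le\eta^{-1}\log Q$, and always $\Psi_t\le\Delta\Phi$. ∎

### 3.3 From the Validation Set to the Population

Each $h_t$ is fixed before $Z'_t$ is read, so we can now use martingale bounds. The *past* at step $t$ consists of the permuted training set, its repair, and $(Z'_s,y'_s)$ for $s<t$. The following inequality is standard.

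**Lemma 7.** *For $b=1,\dots,J$, let $(\xi_{s,b})_s$ be a finite adapted sequence in $[0,1]$, with means $e_{s,b}$ conditional on the past. Then*

$$\mathbb E\max_b\Big(\sum_s\big(e_{s,b}-(1+\gamma)\xi_{s,b}\big)\Big)_+\le\frac{2\log(J+1)}\gamma.$$

*The same holds with $e$ and $\xi$ exchanged.*

*Proof.* Let $\lambda=\gamma/(1+\gamma)$, so that $1-\exp(-\gamma)\ge\lambda$ and $\exp(\lambda)-1\le\gamma$. For real $\theta$, convexity bounds the conditional mean of $\exp(\theta\xi_{s,b})$ by $\exp\big((\exp(\theta)-1)e_{s,b}\big)$. Take $\theta=-\gamma$ for the first claim and $\theta=\lambda$ for the second. In both cases, each sum $\Sigma_b$ satisfies $\mathbb E\exp(\lambda\Sigma_b)\le1$. Jensen's inequality then bounds $\mathbb E\max(0,\Sigma_1,\dots,\Sigma_J)$ by $\lambda^{-1}\log(J+1)$. ∎

Let $M(y')$ be the total error of the final pool.

**Lemma 8.** *We have $\mathbb E\big(M(h)-(1+\gamma)^2M(y')\big)_+\le Cn\log Q/\gamma$.*

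*Proof.* Let $\Gamma_{st}=\mathbb E_{X,X'}[W(X,X')\rho(h_s(X),h_t(X'))]$. By bilinearity,

$$M(h)\le\sum_{s,t}\Gamma_{st}\le n+2\sum_{s<t}\Gamma_{st}.$$

For fixed $x$ and $b$, let $\xi_s(x,b)=W(x,X'_s)\rho(b,y'_s)$. Its conditional mean is $e_s(x,b)=\mathbb E_X[W(x,X)\rho(b,h_s(X))]$. Fix $t$, apply Lemma 7 for each $x$, and integrate:

$$\sum_{s<t}\Gamma_{st}=\int\sum_bh_t(x)_b\sum_{s<t}e_s(x,b)\,dP(x)\le(1+\gamma)\pi_t+\Xi_t.$$

Here $\Xi_t\ge0$ has mean at most $2\log Q/\gamma$, and $\pi_t$ is the same integral with $\xi_s$ in place of $e_s$.

The quantity $\pi_t$ is the conditional mean of $\sum_{s<t}W(X'_t,X'_s)\rho(y'_t,y'_s)$. These variables lie in $[0,n]$, and their sum over $t$ is $M(y')/2$. Dividing them by $n$ and applying Lemma 7 again gives

$$\mathbb E\Big(\sum_t\pi_t-(1+\gamma)M(y')/2\Big)_+\le2n/\gamma.$$

The three displays together prove the lemma. ∎

### 3.4 Putting Everything Together

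**Total Error.** Let $H_t$ be half the total error of the pool before step $t$, so that $H_1=M(y)/2$ and $H_{n+1}=M(y')/2$. Removing $(X_t,y_t)$ lowers $H_t$ by $a_t(X_t,y_t)$. Inserting the newcomer raises it by at most $a_t(X'_t,y'_t)$. With $V=\sum_ta_t(X_t,y_t)$, the update of $S_0$ therefore gives

$$H_t\le H_1+\Psi_{t-1}+8\gamma V.\tag{3}$$

Write $\Theta=(M(h)-M(y))_+$. By (3), Lemmas 6 and 8, and $(1+\gamma)^2\le1+3\gamma$,

$$\mathbb E\Theta\le CA+16\gamma\,\mathbb EV+3\gamma\,\mathbb EM(y').\tag{4}$$

**Costs.** The final scores give, for every $r\ge1$,

$$\sum_tc_r(Z'_t,y'_t)\le(1+8\gamma)\Big(nc_r(y)+\chi_r\sum_tg_t\Big)+\Psi_n/\Delta.$$

The conditional means of the terms on the left sum to $nc_r(h)$. Those of the $g_t$ sum to $\sum_tG(h_t)$, which is at most $nG(h)$ by concavity. Apply Lemma 7 to both sums, and use $(1+\gamma)^2(1+8\gamma)\le1+13\gamma$ and $\Delta\le n$. We obtain

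$$c_r(h)\le(1+13\gamma)\big(c_r(y)+\chi_rG(h)\big)+\Xi,\tag{5}$$

where $\Xi\ge0$ does not depend on $r$ and $\mathbb E\Xi\le CA/(n\Delta)$. By Lemma 4,

$$c_r(y)+\chi_rG(h)\le\beta_r+\Theta/(n\Delta).\tag{6}$$

*Proof of Theorem 1.* The features of distinct pool members are independent, so $\mathbb EV$ and $\mathbb EM(y')$ are at most $n\bar D$. Insert the first bound of Lemma 5 in (4), and use $\sqrt{\bar D+\Delta}\le1/\gamma+\gamma(\bar D+\Delta)$. This proves the bound on total error. Since $c_r(y)+\chi_rG(h)\le2$, inequalities (5) and (6) give

$$c_r(h)-\beta_r\le\Theta/(n\Delta)+26\gamma+\Xi,$$

which proves the bound on costs. ∎

*Proof of Theorem 2.* Let $H^*=\max_{t\le n+1}\mathbb EH_t$. The pairs $(Z_j,y_j)$ are exchangeable, and $a_t$ is symmetric in those with $j\ge t$. Hence

$$\mathbb E\,a_t(X_t,y_t)=\frac{\mathbb E\sum_{j\ge t}a_t(X_j,y_j)}{n-t+1}\le\frac{2H^*}{n-t+1},$$

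so $\mathbb EV\le4H^*\log n$. Now (3) gives $H^*\le m/2+A+0.32\,\varepsilon H^*$, and thus $H^*\le m+2A$. The last two terms of (4) sum to at most $70\gamma H^*\log n\le\varepsilon H^*$. Therefore $\mathbb E\Theta\le\varepsilon m+CA$, and the second bound of Lemma 5 proves the first claim. The second follows because (5) and (6) give $c_r(h)\le(1+\varepsilon)\beta_r+2\Theta/(n\Delta)+\Xi$. ∎

**Complexity Analysis.** Training uses $O(n^2)$ similarity evaluations and $n$ votes. To predict at $x$, we draw $t$ uniformly and sample from $h_t(x)$, which takes $n$ similarity evaluations and one vote. In classification, a vote is a projection onto the simplex.

## 4 Optimality and Applications

### 4.1 Comparison with All Learners

Consider binary classification. Call $(P,W)$ *$\Delta$-regular* if $D(x)=\Delta$ for all $x$. Let $\mathrm{OPT}_\varphi$ be the infimum of $\operatorname{err}(g)$ over all models $g$ with $M(g)\le\varphi n\Delta$. A learner receives $2n$ labeled examples and can evaluate $W$.

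**Theorem 9.** *Let $0<\varphi\le1/4$ and $\Delta\ge1$.*

*(a) The linear program of iFlipper, followed by randomized rounding and iVoter, is a polynomial-time learner such that, on every $\Delta$-regular instance,*

$$\mathbb EM(h)\le\varphi n\Delta,\qquad\mathbb E\operatorname{err}(h)\le\mathrm{OPT}_\varphi+\varphi+\frac C{\varphi\sqrt\Delta}.$$

*(b) Suppose that $J=(n-1)/\Delta$ and $2\varphi J$ are integers. For every learner, even one that ignores fairness and running time, some $\Delta$-regular instance has*

$$\mathbb E\operatorname{err}(h)\ge\mathrm{OPT}_\varphi+\varphi+\frac1{50\sqrt\Delta}.$$

For a fixed budget, the minimax excess error is thus $\varphi+\Theta(\Delta^{-1/2})$. The lower bound covers all pre-processing, in-processing and post-processing methods.

*Proof.* (a) Take $\gamma=1/(8\sqrt\Delta)$, so that Theorem 1 holds with $\zeta\le C_1\sqrt\Delta$ for an absolute constant $C_1$. Put $m=\varphi n\Delta$ and $s=C_1/(\varphi\sqrt\Delta)$. If $s\ge1$, output a constant model. Otherwise solve the linear program of [20]:

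$$\min_{\tilde y\in[0,1]^n}\sum_i|\tilde y_i-Y_i|\quad\text{subject to}\quad\sum_{i\ne j}W(X_i,X_j)|\tilde y_i-\tilde y_j|\le(1-s)m.$$

Set $y_i=\mathbf 1[\tilde y_i>\tau]$ for a single uniform $\tau\in[0,1]$. This preserves both sums in expectation. Theorem 1 gives $\mathbb EM(h)\le(1-s)m+C_1n\sqrt\Delta=m$. It also bounds $\mathbb E\operatorname{err}(h)$ by the expected flip rate plus $\varphi+C_1/\sqrt\Delta$.

To bound the flip rate, let $g$ be any model with $M(g)\le m$. Sample its predictions on the training set, and let $\hat M$ be their total error. Then $\mathbb E\hat M\le m$. Terms of $\hat M$ on disjoint pairs are independent, so regularity gives $\operatorname{Var}\hat M\le2m+4m\Delta\le6m\Delta$.

Multiplying the predictions by $\lambda=\min(1,(1-s)m/\hat M)$ makes them feasible, and $1-\lambda\le s+(\hat M-m)_+/m$. The expected flip rate is therefore at most

$$\operatorname{err}(g)+s+\sqrt{6\Delta/m}=\operatorname{err}(g)+s+\sqrt{6/(\varphi n)}.$$

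Since $n\ge\Delta$, the claim follows.

(b) Let $X=(j,i,e)$ be uniform on $[J]\times[T]\times\{0,1\}$. Set $W=1$ for points with the same $j$, and $W=0$ otherwise. This instance is $\Delta$-regular. We choose the distribution of labels at random.

- For $j\le2\varphi J$, let $Y=b_{ji}\oplus e$, where the $b_{ji}$ are independent fair bits.
- For the other $j$, let $\Pr(Y=1\mid X)=\frac12+\theta s_j$, where the $s_j$ are independent fair signs and $\theta=1/(12\sqrt\Delta)$.

The Bayes classifier splits each group of the first kind in half and is constant on each other group. Its violation rate is exactly $\varphi$, so $\mathrm{OPT}_\varphi$ is the Bayes error.

In a group of the first kind, the learner errs with probability $1/2$ unless it has seen the test point's pair $(j,i)$. These groups contribute excess error at least $\varphi(1-2n/T)$.

For a group of the second kind, the two values of $s_j$ give sample distributions with Kullback–Leibler divergence at most $(2n/J)\cdot16\theta^2\le64\Delta\theta^2<1/2$. By Pinsker's inequality, the learner differs from the Bayes classifier with probability at least $1/4$. These groups contribute at least $(1-2\varphi)\cdot2\theta/4\ge1/(48\sqrt\Delta)$.

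Take $T$ large. The bound then holds on average over the instances, and hence for one of them. ∎

### 4.2 Nearest-Neighbor Similarity

The kNN graph used in [20] joins two examples if either is among the $k$ nearest neighbors of the other. It is not given by a fixed $W$, because its edges depend on the whole sample. We use unit weights, and break ties in distance by independent uniform tags that we treat as features. Let $M_k(y)$ be the total error on the training set's kNN graph. Let $M_k(h)$ be the expected total error on the kNN graph of $n$ test examples.

**Theorem 10.** *Consider classification on any separable metric space, under any distribution, with $1\le k<n$. From any repair $y$ with flip rate $f$, a validation set, and $n-1$ further unlabeled examples, we can build in polynomial time a model $h$ such that both*

$$\mathbb E\Big(\frac{M_k(h)-M_k(y)}{nk}\Big)_+\qquad\text{and}\qquad\mathbb E\Big(\operatorname{err}(h)-f-\frac{M_k(y)}{nk}\Big)_+$$

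*are at most $C\sqrt{K/k}\,\log(K+2)$.*

*Proof.* Order all points by their distance from $x$, using tags for ties. Write $x\to x'$ if $x'$ comes no later than the $k$-th unlabeled example in this order. Let $W(x,x')=\mathbf 1[x\to x'\text{ or }x'\to x]$. Conditional on the unlabeled examples, this is a fixed similarity.

The probability $\tau(x)=\Pr_X(x\to X)$ is the $k$-th smallest of $n-1$ independent uniform variables. It has mean $k/n$ and variance at most $k/n^2$, so $\mathbb E|(n-1)\tau(x)-k|\le2\sqrt k$. We have $D(x)\ge(n-1)\tau(x)$ and $\bar D\le2(n-1)\mathbb E_X\tau(X)$. Hence $\mathbb E\,\iota(k)\le2/\sqrt k$ and $\mathbb E\bar D\le2k$.

In an independent sample of size $n$, the $k$ nearest neighbors of $X_i$ and the set $\{j\ne i:X_i\to X_j\}$ are initial segments of the same order. The size of the second set is conditionally binomial with mean $(n-1)\tau(X_i)$. The two sets therefore differ in at most $3\sqrt k$ elements in expectation.

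It follows that the kNN matrix and $W$ differ in at most $6n\sqrt k$ entries in expectation, on both the training set and the test set. The number of differing entries bounds the change in total error for every labeling. Apply Theorem 1 with $\Delta=k$ and $\gamma=1/(8\sqrt k)$, and average over the unlabeled examples. ∎

### 4.3 Small Budgets

Theorem 2 loses about $n$ units of total error even when $m=0$. A loss of this order is unavoidable, however large the degrees are.

**Proposition 11.** *For $1\le J\le n$, there is a binary instance with all degrees at least $0.45(n-1)/J$ and the following properties. Some repair has $M(y)=0$ and expected flip rate at most $1/20$. Every model with $\operatorname{err}(h)\le1/4$ has $M(h)\ge(n-1)/25$.*

*Proof.* Let $\theta=J/(10n)$. For each $j\in[J]$, take points $A_j,B_j,C_j$ with labels $0,1,0$ and probabilities $\frac{1-\theta}{2J},\frac{1-\theta}{2J},\frac\theta J$. Set $W=1$ within each triple, including the diagonal, except that $W(A_j,B_j)=0$. Set $W=0$ elsewhere.

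Flip the copies of $B_j$ exactly when $C_j$ occurs in the training set. This removes all violations. A given copy of $B_j$ is flipped with probability at most $1/10$, which proves the first claim.

For a model $h$, let $d$ be the average over $j$ of $|h(B_j)_1-h(A_j)_1|$. Then $\operatorname{err}(h)\ge(1-\theta)(1-d)/2$, so error at most $1/4$ forces $d\ge4/9$. The pairs containing some $C_j$ give $M(h)\ge(n-1)(1-\theta)d/10\ge(n-1)/25$. ∎

### 4.4 Other Tasks

Zhang et al. [20] name three directions for future work. Our theorems transfer any repair in each of them to unseen data.

- **Multi-class classification.** Theorem 2 depends only polylogarithmically on the number of classes.
- **Regression.** On $[0,1]$, the metric $|a-b|$ is an average of binary disagreements over thresholds, so it satisfies (1). Rounding a repair to multiples of $1/n$ changes its total error by at most $n$ and its costs by at most $1/n$. Theorem 2 then applies with $K=n+1$.
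- **Group fairness.** For binary labels and an event $E$, include the costs $c=\mathbf 1[z\in E,\ b=1]$ and $1-c$. Theorem 1 then controls the probability of a positive prediction on $E$ from both sides. Groups defined by features give visible costs, so the statistics behind statistical parity transfer without the term $M(y)/(n\Delta)+\iota(\Delta)$. Those behind equalized odds transfer with it.

## 5 Related Work

Individual fairness is due to Dwork et al. [8]. Rothblum and Yona [17] prove that an approximate version generalizes for classes of small Rademacher complexity, and Yurochkin and Sun [19] bound the generalization of a fairness regularizer by an entropy integral. Both bounds depend on the model class. The graph-based methods iFlipper [20] and GLIF [16] optimize the outputs on a given set of points. We use the linear program of [20], but replace its deterministic rounding.

Blum and Chawla [6] classify a given set of points with minimum cuts. García Trillos and Murray [9] prove consistency of total-variation relabeling on geometric graphs in a fixed dimension. Our bounds need no geometric assumption, and they preserve a prescribed fairness budget.

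A related literature asks whether a random induced subproblem has nearly the optimal value of the whole problem [1, 2, 10, 14]. Recent work reaches sample size $O(\varepsilon^{-2})$ for dense Max-Cut and treats further constraint satisfaction problems [3, 4, 11]. Lemma 5 is in the same spirit, and we make no claim of novelty for its consequences about optimal values. In that literature, the label of a vertex may depend on every cost attached to it. A model cannot read the original label, so those results do not yield a predictor. Theorem 9(b) shows that the answer changes as a result, and Lemmas 3 and 4 supply the matching upper bound.

Several of our tools are borrowed. Sequential greedy labeling and its martingale analysis appear in Mathieu and Schudy [14]. Our weights are an exponential form of Blackwell approachability [5]. In classification, our vote is the sparsemax map [13], and its use against an unseen label resembles defensive forecasting [18]. The impurity $1-\|p\|^2$ is the expression in the nearest-neighbor risk of Cover and Hart [7]. Appendix A uses offset Rademacher averages [12], vector contraction [15], and Maurey's sampling method.

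## 6 Conclusion and Future Work

We showed that every repair of the training labels yields a model with essentially the same total error on unseen data. On regular similarity graphs, its test error exceeds the flip rate by at most the remaining violation rate, up to a vanishing term. With the linear program of iFlipper, this gives a minimax optimal learner.

The guarantees concern the randomized model that iVoter trains, and they require the similarity to be computable for new individuals. They do not cover arbitrary downstream learners. We have not optimized the constants, so the bounds are not numerically useful at small degrees. It remains open whether the second sample, or the logarithmic factors in Theorem 2, can be removed.

## A Proof for Lemma 5

Below, all variables $\sigma$ are independent uniform signs. We use Maurer's inequality [15]: if $\mathcal A\subset\mathbb R^{N\times K}$ is bounded and $g:\mathbb R^K\to\mathbb R$ is 1-Lipschitz in the Euclidean norm, then

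$$\mathbb E\sup_{a\in\mathcal A}\sum_i\sigma_ig(a_i)\le\sqrt2\,\mathbb E\sup_{a\in\mathcal A}\sum_{i,b}\sigma_{ib}a_{ib}.$$

**Lemma 12.** *Let $N\le U$ and $2\le K\le Q$. Fix numbers $\psi_{ibuq}\in[0,1]$ for $i\in[N]$, $b\in[K]$, $u\in[U]$ and $q\in[Q]$. For a tuple $\mu=(\mu_1,\dots,\mu_U)$ of distributions on $[Q]$, let*

$$f_i(\mu)=\min_b\sum_{u,q}\mu_{uq}\psi_{ibuq}.$$

*For $\theta>0$, the quantity $\mathbb E\sup_\mu\sum_i(\sigma_i-\theta)f_i(\mu)$ is at most each of*

$$\text{(a)}\quad2\sqrt{\log Q}\,\sum_u\max_q\Big(\sum_{i,b}\psi_{ibuq}^2\Big)^{1/2},\qquad\qquad\text{(b)}\quad\frac{CU\log^2(2U)\log^2Q}\theta.$$

*Proof.* (a) Drop the term with $\theta$ and apply Maurer's inequality to the minimum. The supremum becomes $\sum_u\max_q\sum_{i,b}\sigma_{ib}\psi_{ibuq}$. The expected maximum of $Q$ Rademacher sums is at most $\sqrt{2\log Q}$ times the largest Euclidean norm of their coefficients.

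(b) Let $\hat\mu=\hat\mu(\sigma)$ attain the supremum. Write $f_i=f_i(\hat\mu)$ and $\bar f=\mathbb E\sum_if_i$. Draw $u_1,u_2,\dots$ uniformly from $[U]$, independently of each other and of $\sigma$. Then draw $q_l\sim\hat\mu_{u_l}$ independently, and put

$$f_i^{(s)}=\frac Us\min_b\sum_{l\le s}\psi_{ibu_lq_l}.$$

Condition on $\sigma$ and fix $i$. Let $m_b$ be the mean of the inner sum, and let $m_*=\min_bm_b=sf_i/U$. If $m_*=0$, the minimum is zero almost surely, so assume $m_*>0$.

The upward deviation of the minimum from $m_*$ is at most that of a sum with mean $m_*$. Its second moment is therefore at most $m_*$. For $0<x\le m_*$, Chernoff's bound gives, for every $b$,

$$\Pr\Big(\sum_{l\le s}\psi_{ibu_lq_l}\le m_*-x\Big)\le\exp\Big(-\frac{(m_b-m_*+x)^2}{2m_b}\Big)\le\exp\Big(-\frac{x^2}{2m_*}\Big).$$

Larger downward deviations are impossible. A union bound and integration bound the second moment of the downward deviation by $2m_*(1+\log K)$. Rescaling and summing over $i$ yields

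$$\mathbb E\|f^{(s)}-f\|^2\le(3+2\log K)\,U\bar f/s.\tag{7}$$

Let $s$ run over $1,2,4,\dots,s^*$, where $U\le s^*<2U$. Put $d^{(1)}=f^{(1)}$ and $d^{(s)}=f^{(s)}-f^{(s/2)}$ for $s\ge2$. By (7) and $f_i\le U$,

$$\mathbb E\|d^{(s)}\|^2\le CU\bar f\log Q/s.$$

Given the $u_l$, the vector $d^{(s)}$ lies in a set of at most $Q^s$ vectors, and this set does not depend on $\sigma$. Each fixed vector $d$ satisfies $\mathbb E\exp(\lambda\langle\sigma,d\rangle-\lambda^2\|d\|^2/2)\le1$. Hence, for every $\lambda>0$,

$$\mathbb E\langle\sigma,d^{(s)}\rangle\le\frac{s\log Q}\lambda+\frac\lambda2\,\mathbb E\|d^{(s)}\|^2.$$

Optimizing $\lambda$ bounds this by $C\log Q\sqrt{U\bar f}$. The same bound holds for $\mathbb E\langle\sigma,f-f^{(s^*)}\rangle$, by Cauchy–Schwarz, (7), and $N\le U\le s^*$. Summing over the scales gives

$$\mathbb E\sum_i(\sigma_i-\theta)f_i\le C\log(2U)\log Q\sqrt{U\bar f}-\theta\bar f.$$

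Maximizing the right side over $\bar f\ge0$ proves (b). ∎

*Proof of Lemma 5.* Fix $t$ and let $N=n-t+1$. Draw further independent examples $\tilde Z_t,\dots,\tilde Z_n$. List the features of the pool and of these examples as $x_1,\dots,x_U$, where $U=n+N\le2n$.

*Step 1: A class that does not depend on the repair.* Use $Q$ marks: the $K$ labels, the $R$ cost indices, and a blank. Define

$$\psi_{uq}(z,b)=\begin{cases}W(x,x_u)\rho(b,q)&\text{if $q$ is a label},\\(\Delta/U)\,c_q(z,b)&\text{if $q$ is a cost index},\\0&\text{if $q$ is the blank}.\end{cases}$$

Let $\mathcal F$ consist of the functions $z\mapsto\min_b\sum_{u,q}\mu_{uq}\psi_{uq}(z,b)$, where each $\mu_u$ is a distribution on marks. These functions are nonnegative, and $0\in\mathcal F$.

We also have $F_t\in\mathcal F$. Indeed, give each pool member mass $w_0$ on its label, give every $u$ mass $w_r$ on the cost index $r$, and put the remaining mass on the blank.

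*Step 2: Symmetrization.* The pairs $(Z_j,y_j)$ are exchangeable. Steps $1,\dots,t-1$ of the algorithm treat those with $j\ge t$ symmetrically, and so does $a_t$. Hence $\mathbb EF_t(Z_j)$ is the same for all $j\ge t$. Also $\mathbb EF_t(\tilde Z_j)=\mathbb EF_t(Z'_t)$. Thus

$$N\delta_t\le\mathbb E\sup_{F\in\mathcal F}\sum_{j\ge t}\Big[\Big(1+\frac\gamma2\Big)\big(F(\tilde Z_j)-F(Z_j)\big)-\frac\gamma2\big(F(\tilde Z_j)+F(Z_j)\big)\Big].$$

The right side involves only i.i.d. examples, and exchanging $Z_j$ with $\tilde Z_j$ leaves $\mathcal F$ unchanged. We may therefore multiply each difference by $\sigma_j$. Splitting the supremum between the two samples gives

$$N\delta_t\le3\,\mathbb E\sup_{F\in\mathcal F}\sum_{j\ge t}\Big(\sigma_j-\frac\gamma3\Big)F(Z_j).$$

*Step 3: Summing over the steps.* Condition on the examples and apply Lemma 12. Part (b) gives $\delta_t\le Cn\log^2n\,\log^2Q/(\gamma N)$. Summing over $N=1,\dots,n$ proves the second bound of Lemma 5.

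For the first bound, note that

$$\max_q\sum_{j\ge t}\sum_b\psi_{uq}(Z_j,b)^2\le K\Big(\sum_{j\ge t}W(X_j,x_u)+\frac{N\Delta^2}{U^2}\Big).$$

For each $j$, we have $\mathbb E\sum_uW(X_j,x_u)\le1+3\bar D$. Since $1\le\Delta\le U$, part (a) and Cauchy–Schwarz give

$$\delta_t\le C\sqrt{nK(\bar D+\Delta)\log Q/N}.$$

Finally, $\sum_{N\le n}N^{-1/2}\le2\sqrt n$. ∎
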